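# Relative Sophistication in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Say that one complexity class of repeated game strategies *outclasses* another if it contains approximate best responses to a belief that learns to predict every strategy in the other. This paper studies that relation, for every discount factor and every stage game without a weakly dominant action. No two classes outclass each other, so Nachbar's impossibility theorem holds for complexity classes without his symmetry and maxmin conditions. The relation need not be transitive: every finite tournament occurs. But among classes closed under exponential time computation, it is a strict partial order, is the same in every game, and has an explicit description.

KEYWORDS: Bayesian learning, repeated games, strategic complexity.

## 1 Introduction.

### 1.1 A statement of the results.

Two players repeat a finite stage game, observing past actions and discounting payoffs. Nachbar (2003) shows that strategy sets that are diverse, and symmetric across players, typically cannot be both *learnable* (each player comes to predict any strategy in the other's set) and *consistent* (each player's set contains approximate best responses to his belief). He describes the failure of consistency informally, as each player taking himself to be the more sophisticated of the two. This paper asks what kind of relation "more sophisticated than" is.

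To fix ideas, let Ann and Bob play repeated matching pennies. Bob can use any strategy computable in polynomial time, and Ann can use any computable strategy. Ann can enumerate Bob's strategies, give each positive probability, and compute an ε best response to the resulting belief. Whatever Bob does, her forecasts become accurate. Thus her half of learnability and her half of consistency both hold. Whenever this happens, say that her class of strategies *outclasses* his.

Here Ann can simulate Bob. But abilities need not be nested, since each player may have subroutines that the other lacks. Moreover, learning concerns only the path of play, and it tolerates errors on a set of dates of density zero. So it is not clear that outclassing has much to do with simulation. Can two classes outclass each other? If Ann outclasses Bob and Bob outclasses Carol, must Ann outclass Carol? Do the comparisons depend on the game?

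Informally, a *class* is closed under polynomial time computation, in which old strategies may be consulted at histories no longer than the current one. A *rich* class is closed under exponential time computation, with proportional look-ahead. If the learner has no weakly dominant action, then the following hold for every discount factor.

1. No two classes outclass each other (Theorem 1).
2. Every finite tournament is the outclassing relation of some family of classes (Theorem 2). In particular, Ann can outclass Bob, Bob outclass Carol, and Carol outclass Ann.
3. Among rich classes, outclassing is a strict partial order that depends on neither the stage game nor the discount factor (Theorem 3). Ann outclasses Bob iff she can compute lists on which the *entire* $n$ period truncation of each of his strategies, off the path as well as on it, appears among the first $2^{o(n)}$ entries.

The proofs rest on three ideas. For Theorem 1, an opponent's strategy can act as an examination, in which an optimizing player must reveal his forecast of a bit. Two examinations, each built from the other player's strategy, can be coupled so that exactly one of the players is wrong in every round.

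For Theorem 2, a player can store what she knows about her opponent at histories that only this opponent is likely to reach. Her own class cannot find those histories, and so the knowledge is not passed on to a third player.

For Theorem 3, a rich opponent can examine her on a random fingerprint of a whole strategy. Anyone who passes such examinations can be turned into a list decoder for that strategy, so nothing stays hidden.

The rest of this section gives an application and discusses the literature. Sections 2 and 3 set up repeated games and beliefs. Section 4 defines classes and outclassing. Section 5 states and proves the theorems, and Section 6 concludes.

### 1.2 An application to Bayesian learning.

Nachbar's theorem links the two strategy sets by a symmetry condition, which places an "evil twin" of each player's strategy in the other's set. It also requires either a low discount factor or his condition MM, that the pure action maxmin payoff lie below the minmax payoff. One might hope to escape it by giving the players different, incomparable abilities.

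Corollary 1 shows that this fails. For any discount factor, there are classes, one for each player, whose strategy sets are learnable and consistent iff some player has a weakly dominant action. No relation between the two classes is assumed, and MM plays no role.

Two comments on scope are in order. First, a class has more closure than Nachbar's weak caution requires, so the corollary and his theorem are not nested. Second, as in his formal definitions, a belief must learn the opponent's set but need not be concentrated on it.

### 1.3 Other relevant literature.

The learning model is that of Kalai and Lehrer (1993), and the definitions of learnability and consistency come from Nachbar (1997, 2003). Example 2 in Nachbar (2003) notes that inconsistency survives for one nested pair, automata and Turing machines. Foster and Young (2001) obtain impossibility from payoff uncertainty. Norman (2022) restores possibility in many games by requiring only that optimal play be learnable. Noguchi (2015) characterizes learnable sets, without constraining the complexity of the best response.

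Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) construct large strategy sets that contain their own Bayesian best responses, using the reflective oracles of Fallenstein, Taylor, and Christiano (2015). Those sets are not classes in the present sense, because one cannot in general pass from a strategy to its most likely action.

The closest work on comparing players is Hu (2014). He gives each player of a repeated zero-sum game an oracle, and shows that a sufficiently more complex oracle permits full exploitation. Neyman and Spencer (2010) find a corresponding threshold for automata. Theorem 3 gives a necessary and sufficient condition, for Bayesian learners in general games. In a static model, Wolpert (2008) shows that two distinguishable "inference devices" cannot infer each other, although three pairwise distinguishable devices can do so in a cycle. Theorems 1 and 2 have the same shape, but the model and the arguments are different.

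Several techniques are borrowed. Theorem 2 combines randomization at a fixed point, as with reflective oracles, and hiding information at unqueried locations, as in Baker, Gill, and Solovay (1975). Turning a predictor into a list decoder goes back to Goldreich and Levin (1989), and the decoding step below is Sudan's (1997). Fortnow and Vohra (2009) design tests that force a forecaster to solve hard problems. The condition in Theorem 3 resembles traceability in computability theory (Terwijn and Zambella (2001)).

## 2 Repeated Games.

### 2.1 The stage game.

The action sets $A_1$ and $A_2$ are finite, and $A=A_1\times A_2$. Except in Corollary 1, only player 1's payoff function $u$ matters. Normalize it to take values in $[0,1]$. For $\alpha\in\Delta(A_2)$, let

$$\bar u(\alpha)=\max_{a\in A_1}u(a,\alpha),\qquad \rho(a,\alpha)=\bar u(\alpha)-u(a,\alpha),\qquad m=\min_\alpha \bar u(\alpha).$$

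Thus $\rho$ is regret and $m$ is the minmax payoff. Let $d$ be total variation distance. Then $|\rho(a,\alpha)-\rho(a,\alpha')|\le 2d(\alpha,\alpha')$.

An action is *weakly dominant* iff it is a best response to every action of player 2. It is *regular* iff it is a best response to some $\alpha$ with full support. By continuity, every $\alpha$ has a regular best response.

### 2.2 Histories and strategies.

A repeated game is $\Gamma=(A_1,A_2,u,\delta)$, with discount factor $\delta\in[0,1)$. It is *nontrivial* iff player 1 has no weakly dominant action. In that case both action sets have at least two elements.

A history $h$ is a finite word over $A$, of length $|h|$. Write $h\cdot h'$ for concatenation, and $h_t$ for the history at *date* $t$, that is, after $t$ periods of play. A behavior strategy maps histories to mixed actions. I write $\sigma$ for a strategy of player 1, $s$ for a pure one, and $\tau$ for a strategy of player 2. The *uniform* strategy always randomizes uniformly. A history is *reachable* under $(\sigma,\tau)$ iff it has positive probability. Continuation payoffs are expected discounted sums, discounted to the current period.

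*Epoch* $j\ge1$ consists of the dates $t$ with $2^j\le t<2^{j+1}$. A set of dates with $o(2^j)$ elements in epoch $j$ has density zero.

## 3 Beliefs, Best Responses, and Prediction.

### 3.1 Beliefs and best responses.

By Kuhn's Theorem, a belief about player 2 can be identified with a behavior strategy $f$ for player 2. Call $f(h)$ the *forecast* at $h$.

**Definition 1.** *$\sigma$ is a* uniform ε best response *to $f$ iff, at every history reachable under $(\sigma,f)$, its continuation payoff against $f$ is within ε of the maximum.*

Let $W(h)$ be that maximum, and define the *loss* from action $a$ at $h$ by

$$D(h,a)=W(h)-u(a,f(h))-\delta\sum_b f(h)(b)\,W(h\cdot(a,b))\ \ge 0.$$

The second part of the next lemma is essentially Lemma 5 of Nachbar (2003). All lemmas are proved in the appendix.

**Lemma 1.**

1. *If $D(h,s(h))\le(1-\delta)\varepsilon$ at every history reachable under $(s,f)$, then $s$ is a uniform ε best response.*
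2. *If $\sigma$ is a uniform ε best response, and $s$ always plays a most likely action of $\sigma$, then $s$ is a uniform $|A_1|\varepsilon/(1-\delta)$ best response.*

### 3.2 Prediction.

**Definition 2.** *The belief $f$* learns *$(\sigma,\tau)$ iff the following hold.*

1. *Every history reachable under $(\sigma,\tau)$ is reachable under $(\sigma,f)$.*
2. *For every $\eta>0$, almost surely under $(\sigma,\tau)$, the dates $t$ with $d(f(h_t),\tau(h_t))>\eta$ have density zero.*

This is Nachbar's weak prediction of the path of play. The first condition is automatic if all forecasts have full support.

Fix a date $T$. For $|h|\ge T$, let $\ell_\tau(h)$ be the product of the probabilities that $\tau$ assigns to player 2's actions in periods $T+1,\dots,|h|$ of $h$. The *mixture from date $T$* of strategies $\tau_k$, with weights $w_k$, is the belief $f$ with $\ell_f=\sum_k w_k\ell_{\tau_k}$. Its forecasts are

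$$f(h)(b)=\ell_f(h\cdot(a,b))/\ell_f(h),$$

which does not depend on $a$. Every mixture below gives positive weight to the uniform strategy, and so has full support.

The following bound is standard; compare Vovk (1987).

**Lemma 2.** *Let $f$ have full support. For any $\sigma$, $\tau$, $T$, and $y>0$, with probability at least $1-\exp(-y)$ under $(\sigma,\tau)$,*

$$\sum_{t=T}^{n-1}d(f(h_t),\tau(h_t))^2\le 2y+\ln\frac{\ell_\tau(h_n)}{\ell_f(h_n)}\qquad\text{for all } n\ge T.$$

In particular, if a mixture from date 0 gives $\tau$ positive weight, then its forecast error tends to zero almost surely under $(\sigma,\tau)$, for every $\sigma$.

## 4 Classes, Outclassing, and Catalogs.

### 4.1 Classes.

To compare games, one needs a description of a player's abilities that does not refer to any one game. A *table* is a function from the words over some finite alphabet to binary strings, with output length bounded by a polynomial in input length. A *binary table* maps $\{0,1\}^*$ to $\{0,1\}$.

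Suppose that a Turing machine computes a table $F$ by querying finitely many other tables. The reduction is *light* iff, on inputs of length $n$, it takes time polynomial in $n$ and its queries have length at most $n$. It is *heavy* iff it takes time $2^{O(n)}$ and its queries have length $O(n)$. Light reductions are heavy, and each kind is closed under composition.

**Definition 3.** *A* class *is a nonempty set of tables that is closed under light reductions. It is* rich *iff it is closed under heavy reductions.*

Let $\Sigma_i(\mathcal C)$ be the set of player $i$'s behavior strategies that have rational probabilities and that, written as tables, belong to $\mathcal C$.

*Example 1.* The tables computable in polynomial time form a class, which is contained in every class. The tables computable in time $2^{O(n)}$, the primitive recursive tables, and the computable tables form rich classes. All of these remain classes, and the last three remain rich, when the machines are given an arbitrary oracle. □

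Each $\Sigma_i(\mathcal C)$ is weakly cautious in Nachbar's sense. Richness says that a player can afford computations of the same order as backward induction on the game tree.

### 4.2 Outclassing.

**Definition 4.** *$\mathcal C$* outclasses *$\mathcal D$ in $\Gamma$ iff there is a belief $f$ for which the following hold.*

1. *$f$ learns $(\sigma,\tau)$ for all $\sigma\in\Sigma_1(\mathcal C)$ and $\tau\in\Sigma_2(\mathcal D)$.*
2. *For every $\varepsilon>0$, $\Sigma_1(\mathcal C)$ contains a uniform ε best response to $f$.*

By Lemma 1, the best responses can be taken to be pure.

There are beliefs for which $\Sigma_1(\mathcal C_1)\times\Sigma_2(\mathcal C_2)$ is learnable and consistent, in Nachbar's sense, iff $\mathcal C_1$ outclasses $\mathcal C_2$ and, with the players' roles exchanged, $\mathcal C_2$ outclasses $\mathcal C_1$.

### 4.3 Catalogs.

For a binary table $x$, let $x_n$ be its restriction to $\{0,1\}^n$. A *catalog* $G$ gives, for each $n$, a list $G_{n,1},\dots,G_{n,2^n}$ of functions from $\{0,1\}^n$ to $\{0,1\}$. Identify the indices $1,\dots,2^n$ with $n$ bit words. Then $G$ is itself a binary table, with value $G_{n,i}(w)$ at the word $iw$ and value 0 at words of odd length.

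**Definition 5.** *$G$* covers *$\mathcal D$ iff, for every binary table $x\in\mathcal D$, there are indices $i_n=2^{o(n)}$ such that $x_n=G_{n,i_n}$ for all large $n$.*

There are $2^{2^n}$ possibilities for $x_n$, so covering is a severe requirement. Even so, a class can contain a catalog that covers $\mathcal D$ without containing $\mathcal D$.

*Example 2.* For each infinite binary sequence $z$, let $x^z(w)=z_k$ if $|w|=2^k$, and let $x^z(w)=0$ if $|w|$ is not a power of 2. Let $\mathcal D$ be the rich class of tables that reduce heavily to finitely many of the $x^z$. It is uncountable.

For a binary table $x\in\mathcal D$, the function $x_n$ is determined by a fixed time-bounded machine and $O(\log n)$ bits. Listing all such descriptions in order of length gives a computable catalog that covers $\mathcal D$, with $i_n$ polynomial in $n$. By Theorem 3 below, the computable tables outclass $\mathcal D$, although almost none of the strategies in $\mathcal D$ are computable. □

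## 5 The Structure of Outclassing.

### 5.1 The main results and two lemmas.

**Theorem 1.** *Let $\Gamma$ and $\Gamma'$ be nontrivial. If $\mathcal C$ outclasses $\mathcal D$ in $\Gamma$, then $\mathcal D$ does not outclass $\mathcal C$ in $\Gamma'$.*

**Corollary 1.** *Fix a two-player stage game and any $\delta\in[0,1)$. There are classes $\mathcal C_1,\mathcal C_2$ and beliefs for which $\Sigma_1(\mathcal C_1)\times\Sigma_2(\mathcal C_2)$ is learnable and consistent iff at least one player has a weakly dominant action.*

A *tournament* is a directed graph without loops that has exactly one edge between any two distinct vertices.

**Theorem 2.** *Let $\Gamma$ be nontrivial. For any finite tournament there are countable classes $\mathcal C_v$, one for each vertex, such that $\mathcal C_v$ outclasses $\mathcal C_w$ in $\Gamma$ iff $v\to w$.*

**Theorem 3.** *Let $\Gamma$ be nontrivial and let $\mathcal C$ and $\mathcal D$ be rich. Then $\mathcal C$ outclasses $\mathcal D$ in $\Gamma$ iff $\mathcal C$ contains a catalog that covers $\mathcal D$. On rich classes, outclassing is the same relation in all nontrivial games, and it is a strict partial order.*

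Two lemmas connect beliefs with behavior. The first extracts information from an optimizing player.

Fix mixed actions $\alpha^0,\alpha^1,\alpha^*\in\Delta(A_2)$, a map $\kappa:A_1\to\{0,1\}$, and an integer $L$. An *examination* is a strategy $\tau$ that takes finitely many values and has the following form. Time is divided into *rounds* of a fixed length, at least $L+1$. In the first period of a round, $\tau$ plays $\alpha^c$, where the *key* $c\in\{0,1\}$ may depend on the history. In the next $L$ periods it plays $\alpha^*$. Play in the remaining periods is unrestricted.

If player 1 opens the round with action $a$, her *answer* is $\kappa(a)$. It is *correct* iff it equals the key.

**Lemma 3.** *Let $\Gamma$ be nontrivial. There are $\alpha^0,\alpha^1,\alpha^*$ with dyadic rational probabilities, a map $\kappa$, and an $\varepsilon_0>0$ such that the following holds for every sufficiently large $L$. If $s$ is a pure uniform $\varepsilon_0$ best response to $f$, $\tau$ is an examination, and $f$ learns $(s,\tau)$, then almost surely the rounds with incorrect answers have density zero.*

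The $L$ periods of $\alpha^*$ hold player 1 close to her minmax payoff. She then has almost nothing to lose by deviating, whatever she believes about play off the path. Using a mixed action here is what makes MM unnecessary.

The second lemma goes from behavior to beliefs. Say that $s$ *tracks* $\tau$ iff, for every $\eta>0$, almost surely under $(s,\tau)$, the dates with $\rho(s(h_t),\tau(h_t))>\eta$ have density zero.

**Lemma 4.** *Let $\Gamma$ be any repeated game and let $\mathcal D$ be countable. Suppose that a pure strategy $s\in\Sigma_1(\mathcal C)$ uses only regular actions and tracks every $\tau\in\Sigma_2(\mathcal D)$. Then $\mathcal C$ outclasses $\mathcal D$ in $\Gamma$.*

The proof supports $s$ by pessimism about deviations, as with the dogmatic priors of Leike and Hutter (2015).

### 5.2 The proof of Theorem 1.

Suppose that each class outclasses the other. Use primes for objects belonging to $\Gamma'$, and take an $L$ that serves in Lemma 3 for both games. Let $s\in\mathcal C$ and $s'\in\mathcal D$ be pure uniform $\varepsilon_0$ and $\varepsilon_0'$ best responses to the respective beliefs. Choose an integer $r$ and one-to-one codes

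$$(A_2')^{L+1}\to A_2^{\,r},\qquad A_2^{L+1}\to (A_2')^r.$$

Run two plays side by side, in rounds of length $L+1+r$. Player 1 uses $s$ in the first play and $s'$ in the second. At the start of a round, let the histories be $h$ and $h'$. The answers will be $c=\kappa(s(h))$ and $c'=\kappa'(s'(h'))$. Draw, independently,

$$x\sim\alpha^{c'}\otimes(\alpha^*)^{\otimes L},\qquad x'\sim(\alpha')^{1-c}\otimes(\alpha'^{\,*})^{\otimes L}.$$

In the first play, player 2 plays $x$ and then the code of $x'$. In the second, player 2 plays $x'$ and then the code of $x$.

I claim that the first play has the law of $(s,\tau)$ for an examination $\tau\in\Sigma_2(\mathcal D)$. Given a history, $\tau$ reads $x$ and $x'$ from every completed round. This gives all of player 2's actions in the completed rounds of the second play. By running $s'$ against them, $\tau$ recovers $h'$ and $c'$. It plays $\alpha^{c'}$, and then $\alpha^*$ for $L$ periods. Finally, it reads $c$ from player 1's opening action in the current round, and generates the code of $x'$ one action at a time, with the appropriate conditional probabilities. It uses fixed defaults for invalid codes and null conditioning events.

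This strategy takes finitely many values, all rational. It is computed in polynomial time, querying $s'$ only at histories no longer than its input. So $\tau\in\Sigma_2(\mathcal D)$, which proves the claim. In the same way, the second play has the law of $(s',\tau')$ for an examination $\tau'\in\Sigma_2(\mathcal C)$.

By Lemma 3, almost surely both answers are correct in a set of rounds of density one. But the first answer is correct iff $c=c'$, and the second is correct iff $c'=1-c$. This is a contradiction. ■

**Proof of Corollary 1.** "Only if" follows from Theorem 1. For "if," suppose that player 1 has a weakly dominant action. Let $\mathcal C_1$ be the polynomial time tables, and let player 2's belief be a mixture giving positive weight to every element of $\Sigma_1(\mathcal C_1)$. Take a pure strategy for player 2 that is optimal against this belief after every history. Let $\mathcal C_2$ be the countable class of tables that reduce lightly to it.

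By Lemma 2, $\mathcal C_2$ outclasses $\mathcal C_1$ from player 2's side. By Lemma 4, applied to constant play of the dominant action, $\mathcal C_1$ outclasses $\mathcal C_2$. ■

### 5.3 The proof of Theorem 2.

For every edge $v\to w$, I construct a pure strategy $s_{vw}$ for player 1 that uses only regular actions. Let $s_v$ be the tuple $(s_{vw})_{w:\,v\to w}$, which may be empty. Let $\mathcal C_v$ be the countable class of tables that reduce lightly to $s_v$.

It suffices to make $s_{vw}$ track every element of $\Sigma_2(\mathcal C_w)$. Lemma 4 then gives outclassing along every edge, and Theorem 1 rules it out elsewhere.

Enumerate the query machines so that each appears infinitely often. On inputs of length $n$, stop the $k$th machine after $(n+2)^k$ steps, and give a default answer to any query that is ill formed or longer than $n$. Replace any output that is not a rational mixed action by the uniform one. Given a tuple $R$ of pure strategies to query, the $k$th machine then defines a strategy $\tau_k[R]$. Moreover,

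$$\Sigma_2(\mathcal C_w)=\{\tau_k[s_w]:k\ge1\}.$$

At dates 0 and 1, let every $s_{vw}$ play a fixed regular action. Now fix an epoch $j$, let $T=2^j$, and suppose that the strategies have been defined on all histories shorter than $T$. I extend them at random to the histories of epoch $j$, and then select a realization.

*Step 1: provisional strategies.* For $\alpha\in\Delta(A_2)$, let $\phi(\alpha)$ be the distribution on regular actions with probabilities proportional to $\max\{0,\,1/j-\rho(a,\alpha)\}$. The map $\phi$ is well defined and continuous.

Consider an array $p$ of distributions $p_{vw}(h)$ on regular actions, one for every edge and every history in the epoch. Draw actions $R_{vw}(h)\sim p_{vw}(h)$, all independently. Let $R_{vw}$ agree with $s_{vw}$ on shorter histories. The tuples $R_v=(R_{vw})_w$ are independent across vertices.

Let $g_w$ be the equally weighted mixture, from date $T$, of the uniform strategy and $\tau_1[R_w],\dots,\tau_j[R_w]$. It depends only on $R_w$. Let $f_w$ be the nonrandom mixture obtained by averaging over $R_w$ as well:

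$$\ell_{f_w}(h)=\mathbb E\,\ell_{g_w}(h).$$

These likelihoods are positive polynomials in $p$, so the forecasts $f_w(h)$ are continuous in $p$. By Brouwer's theorem, $p$ can be chosen so that

$$p_{vw}(h)=\phi(f_w(h))$$

for every edge and every history in the epoch. Fix such a $p$. Then $\rho(R_{vw}(h),f_w(h))<1/j$ with probability one.

*Step 2: hidden histories.* Call a history $h$ in the epoch *$w$-hidden* iff

$$\ell_{g_w}(h')>\exp(\sqrt T)\,\ell_{f_w}(h')$$

for some initial segment $h'$ of $h$ with $T\le|h'|\le|h|$. This event depends only on $R_w$. By Markov's inequality, for each fixed $h$,

$$\Pr(h\text{ is }w\text{-hidden})\le T\exp(-\sqrt T).\tag{1}$$

If $h$ is $w$-hidden, let $s_{vw}(h)$ be the first regular best response to $g_w(h)$, in some fixed order. Otherwise let $s_{vw}(h)=R_{vw}(h)$. Thus $s_{vw}$ depends only on $R_v$ and $R_w$.

*Step 3: hidden histories are rarely queried.* Fix an edge $v\to w$ and $k\le j$. Compare the first $2T$ periods of the *real* play $(s_{vw},\tau_k[s_w])$ with those of the *ideal* play $(s_{vw},\tau_k[R_w])$. Drive player 2's randomizations in both by the same uniform variables, independent of $R$.

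The ideal play, and the queries made in it, depend only on these variables, $R_v$, and $R_w$. Consider a query at history $h$ to the component indexed by an edge $w\to w'$. The tuples $s_w$ and $R_w$ answer it differently only if $h$ is $w'$-hidden, an event that depends only on $R_{w'}$. Because the graph is a tournament, $w'\notin\{v,w\}$. Hence $R_{w'}$ is independent of the ideal play and its queries, and (1) applies to each query.

No query made before date $T$ reaches the epoch, and at most $T(2T+1)^j$ queries are made during it. So the two plays coincide, mixed actions included, except with probability at most

$$T^2(2T+1)^j\exp(-\sqrt T).\tag{2}$$

*Step 4: the ideal play has few mistakes.* Let $\tau$ be player 2's strategy in the play under consideration. Call a date $t$ in the epoch a *mistake* iff $\rho(s_{vw}(h_t),\tau(h_t))>3/j$. The *relevant forecast* is $g_w(h_t)$ if $h_t$ is $w$-hidden, and $f_w(h_t)$ otherwise. At a mistake, the relevant forecast is at distance more than $1/j$ from $\tau(h_t)$.

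Condition on $R$ and apply Lemma 2 to the ideal play, with $y=j$, once for $g_w$ and once for $f_w$. Both conclusions hold except with probability at most $2\exp(-j)$. Suppose that they do.

Since $\ell_\tau\le(j+1)\ell_{g_w}$, the squared errors of $g_w$ over the epoch sum to at most $2j+\ln(j+1)$.

The history $h_T$ is not $w$-hidden, and extensions of a $w$-hidden history within the epoch are $w$-hidden. Let $n$ be the last date in the epoch at which $h_n$ is not $w$-hidden. Then

$$\ell_\tau(h_n)\le(j+1)\exp(\sqrt T)\,\ell_{f_w}(h_n).$$

So the squared errors of $f_w$ at dates $T,\dots,n-1$ sum to at most $2j+\ln(j+1)+\sqrt T$. The number of mistakes is therefore at most

$$N_j=1+j^2\left(4j+2\ln(j+1)+\sqrt T\right)=o(2^j).$$

*Step 5: selecting a realization.* Let $E$ be the number of edges. Given $R$, sum over all edges and all $k\le j$ the conditional probability that the real play has more than $N_j$ mistakes in the epoch. By (2) and Step 4, this sum has expectation at most

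$$\pi_j=Ej\left(2\exp(-j)+T^2(2T+1)^j\exp(-\sqrt T)\right).$$

Fix a realization of $R$ for which the sum is at most $\pi_j$. This defines the strategies on epoch $j$. Later choices do not affect the first $2T$ periods of any real play.

Since $T^2(2T+1)^j=\exp(O(j^2))$ and $\sqrt T=2^{j/2}$, the $\pi_j$ are summable. Fix any edge and any $k$. By the Borel–Cantelli lemma, almost surely the real play has at most $N_j$ mistakes in epoch $j$ for all large $j$. Hence $s_{vw}$ tracks $\tau_k[s_w]$. ■

### 5.4 The proof of Theorem 3.

**A covering catalog is sufficient.** Suppose that $G\in\mathcal C$ covers $\mathcal D$, and let $c=2\lceil\log_2|A|\rceil+1$.

Consider any $\tau\in\Sigma_2(\mathcal D)$. With $T=2^j$, epoch $j$ has at most $|A|^{2T}$ histories. So, for large $j$, the values of $\tau$ on these histories can be written, in a fixed format, in $2^{cT}$ bits. Let $x$ be the binary table for which $x_{cT}$ is this string whenever it fits, and which is zero elsewhere. Then $x$ reduces heavily to $\tau$, so $x\in\mathcal D$.

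Define a belief $f$ as follows. At dates 0 and 1 it is uniform. In epoch $j$, read each $G_{cT,i}$ as a strategy on that epoch, using the uniform strategy if the string is ill formed. Let $f$ be the mixture from date $T$ that gives weight $1/(2i(i+1))$ to the $i$th of these, and the remaining weight to the uniform strategy. This belief does not depend on $\tau$.

By covering, for large $j$ some component with weight $2^{-o(T)}$ agrees with $\tau$ on epoch $j$. Apply Lemma 2 with $y=j$, and then the Borel–Cantelli lemma. For any $\sigma$, almost surely the squared forecast errors in epoch $j$ sum to $o(2^j)$. So $f$ learns $(\sigma,\tau)$.

The forecast $f(h)$ can be computed exactly in time $2^{O(|h|)}$, with queries to $G$ of length $O(|h|)$. Fix $\varepsilon>0$. Backward induction from $h$ over a sufficiently long fixed horizon, using sufficiently accurate fixed rational approximations to $u$ and $\delta$, finds an action with loss at most $(1-\delta)\varepsilon$. The resulting pure strategy reduces heavily to $G$, so it lies in $\mathcal C$. By Lemma 1, it is a uniform ε best response.

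**A covering catalog is necessary.** Suppose that $\mathcal C$ outclasses $\mathcal D$, with belief $f$. Fix the objects of Lemma 3, and a pure uniform $\varepsilon_0$ best response $s\in\Sigma_1(\mathcal C)$. I compute a catalog from $s$.

*Step 1: fingerprint examinations.* Use rounds of length $L+2$. In the last period of every round, player 2 tosses a fair coin between two fixed actions. Group the rounds into consecutive *stages* $n=8,16,32,\dots$, where stage $n$ has $6n$ rounds. Let $K<12n$ be the total number of rounds through the end of stage $n$.

Let $\mathbb F$ be the field with $q=2^{3n}$ elements. Identify it with $\{0,1\}^{3n}$ by means of the lexicographically first irreducible binary polynomial of degree $3n$, which can be found in time $2^{O(n)}$. For a binary table $x$, let $P_{x,n}\in\mathbb F[X]$ be the polynomial whose coefficients, in order, are the bits $x(w)$ with $|w|<n$. Its degree is less than $2^n$.

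Define an examination $\tau_x$ as follows. In the first $3n$ rounds of stage $n$, the key is 0, and the coin tosses spell an element $r\in\mathbb F$. In the remaining $3n$ rounds, the keys spell $P_{x,n}(r)$. By then the history has length at least $3n$, so $\tau_x$ reduces heavily to $x$. Thus, if $x\in\mathcal D$, Lemma 3 applies to $(s,\tau_x)$.

*Step 2: few key sequences are answered well.* Fix a stage $n$. Since all the mixed actions are dyadic, player 2's randomizations in the first $K$ rounds can be generated from a uniformly distributed string $\omega$ of $O(n)$ bits, with a fixed block of bits for each period. The element $r$ is a function of $\omega$ alone, and is uniformly distributed.

For any key sequence $y\in\{0,1\}^K$, let $\mathrm{err}(\omega,y)$ be the number of incorrect answers that $s$ gives when the keys are $y$ and the randomizations are $\omega$. For fixed $\omega$, each answer is determined by the earlier keys. So $y$ is determined by the set of rounds in which the answer is incorrect. Hence, for $0\le e\le K$, at most

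$$B_e=\sum_{i=0}^{e}\binom Ki$$

sequences $y$ satisfy $\mathrm{err}(\omega,y)\le e$.

Let $S_e(r)$ be the set of $z\in\mathbb F$ such that

$$\Pr\big(\text{some } y \text{ ending in } z \text{ has } \mathrm{err}(\omega,y)\le e\ \big|\ r\big)\ge\tfrac12 .$$

Summed over $z$, these probabilities total at most $B_e$. Therefore $|S_e(r)|\le 2B_e$. The sets $S_e(r)$ do not depend on $x$. By enumerating all $\omega$ and $y$, they can be computed in time $2^{O(n)}$, with queries to $s$ of length $O(n)$.

*Step 3: decoding.* Consider any $e$ with $B_e\le2^n$. Let $\mathcal L_e$ be the set of polynomials $P\in\mathbb F[X]$, of degree less than $2^n$, such that $P(r)\in S_e(r)$ for at least $q/2$ values of $r$. I claim that

$$|\mathcal L_e|\le 8B_e. \tag{3}$$

There are at most $2B_eq$ points $(r,z)$ with $z\in S_e(r)$. A polynomial $Q(X,Y)$ with $X$-degree less than $q/4$ and $Y$-degree at most $8B_e$ has $(q/4)(8B_e+1)>2B_eq$ coefficients. So some nonzero $Q$ of this form vanishes at all of these points.

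If $P\in\mathcal L_e$, then $Q(X,P(X))$ has at least $q/2$ roots. Its degree is less than $q/4+8\cdot2^{2n}\le q/2$, so it is the zero polynomial. Thus $P$ is a root of $Q$, viewed as a polynomial in $Y$ over the integral domain $\mathbb F[X]$. There are at most $8B_e$ such roots, which proves (3).

The polynomial $Q$ can be found by linear algebra. Its roots of degree less than $2^n$ can be found deterministically in time polynomial in $q$, $2^n$, and the degree of $Q$ (Roth and Ruckenstein (2000), with exhaustive search for roots in $\mathbb F$). So $\mathcal L_e$ can be computed in time $2^{O(n)}$.

Let the *stage $n$ list* be the concatenation of $\mathcal L_0,\mathcal L_1,\dots$, over all $e$ with $B_e\le2^n$.

*Step 4: the true polynomial appears early.* Let $x\in\mathcal D$ be a binary table. Let $e_n$ be the least integer such that, under $(s,\tau_x)$, the probability of more than $e_n$ incorrect answers in the first $K$ rounds is at most $1/4$. By Lemma 3, $e_n=o(n)$, and hence $B_{e_n}=2^{o(n)}$.

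By Markov's inequality, for at least half of the values of $r$, the conditional probability of at most $e_n$ incorrect answers is at least $1/2$. The actual key sequence ends in $P_{x,n}(r)$. So $P_{x,n}(r)\in S_{e_n}(r)$ for all such $r$. For large $n$, therefore, $P_{x,n}\in\mathcal L_{e_n}$. By (3), its position on the stage $n$ list is at most

$$8(K+1)B_{e_n}=2^{o(n)}.$$

Now define $G$. Given a length $k$, take the least stage $n>k$, so that $n\le2k$ whenever $k\ge4$. Set $G_{k,i}(w)=1$ iff the stage $n$ list has an $i$th polynomial and its coefficient in the position assigned to $w$ is 1. Then $G$ reduces heavily to $s$, so $G\in\mathcal C$. By the bound just obtained, $G$ covers $\mathcal D$.

**The relation is a strict partial order.** The covering condition does not mention $\Gamma$, so the relation is the same in all nontrivial games. It is irreflexive by Theorem 1.

For transitivity, suppose that $G\in\mathcal C$ covers $\mathcal D$ and that $G'\in\mathcal D$ covers $\mathcal E$. Let $\langle i,k\rangle$ be the diagonal enumeration of pairs of positive integers, which satisfies $\max\{i,k\}\le\langle i,k\rangle\le(i+k)^2$. For $\langle i,k\rangle\le 2^n$, define

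$$G''_{n,\langle i,k\rangle}(w)=G_{2n,i}(kw).$$

Then $G''$ reduces heavily to $G$, so $G''\in\mathcal C$.

The catalog $G'$ is a binary table in $\mathcal D$. So, for large $n$, its restriction to words of length $2n$ is $G_{2n,i}$ for some $i=2^{o(n)}$. For a binary table $x\in\mathcal E$ and large $n$, $x_n=G'_{n,k}$ for some $k=2^{o(n)}$. Hence $x_n=G''_{n,\langle i,k\rangle}$, with $\langle i,k\rangle=2^{o(n)}$. Thus $G''$ covers $\mathcal E$. ■

## 6 Conclusion.

Learnability and consistency ask each player to be more sophisticated than the other. Absent a dominant action, this is impossible for complexity classes, however different the two classes may be. It is tempting to explain the impossibility by saying that sophistication is an ordering. For rich classes the explanation is correct, and Theorem 3 identifies the ordering. For classes in general it is not: there are no cycles of length one or two, but every finite tournament occurs.

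Heavy reductions differ from light ones in two respects, running time and look-ahead, and the proof of Theorem 3 uses both. I do not know whether either one alone forces transitivity. The examinations also rely on the opponent's ability to randomize, and the corresponding questions for sets of pure strategies are not settled here.

## Appendix

**Proof of Lemma 1.** The definition of $D$ telescopes. At any history, the shortfall of a strategy's continuation payoff from $W$ equals the expected discounted sum of its losses. This gives part 1.

If $\sigma$ is a uniform ε best response, the same identity gives $\sum_a\sigma(h)(a)D(h,a)\le\varepsilon$ at each history reachable under $(\sigma,f)$. Since $\sigma(h)(s(h))\ge1/|A_1|$, it follows that $D(h,s(h))\le|A_1|\varepsilon$ at these histories. They include every history reachable under $(s,f)$, so part 1 applies. ■

**Proof of Lemma 2.** For any distributions $\alpha$ and $\beta$, the Cauchy–Schwarz inequality gives

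$$\sum_b\sqrt{\alpha(b)\beta(b)}\le\sqrt{1-d(\alpha,\beta)^2}\le\exp(-d(\alpha,\beta)^2/2).$$

Therefore

$$Z_n=\sqrt{\frac{\ell_f(h_n)}{\ell_\tau(h_n)}}\ \exp\left(\frac12\sum_{t=T}^{n-1}d(f(h_t),\tau(h_t))^2\right)$$

is a nonnegative supermartingale under $(\sigma,\tau)$, with $Z_T=1$. By the maximal inequality, $\sup_nZ_n\le\exp(y)$ with probability at least $1-\exp(-y)$. Take logarithms. ■

**Proof of Lemma 3.** Call $\alpha$ *generic* iff $u(a,\alpha)=u(a',\alpha)$ only when $u(a,\cdot)=u(a',\cdot)$. The generic mixed actions form an open dense subset of $\Delta(A_2)$. Choose a generic dyadic $\alpha^0$, and let $a^0$ be a best response to it. Since $a^0$ is not weakly dominant, it fails to be a best response on a nonempty open set. Choose a generic dyadic $\alpha^1$ in that set.

Every best response to $\alpha^0$ has the same payoffs as $a^0$, so none is a best response to $\alpha^1$. Let $\kappa$ be 0 on the best responses to $\alpha^0$ and 1 elsewhere. Then there is a $\gamma>0$ such that

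$$\kappa(a)\ne c\quad\text{implies}\quad\rho(a,\alpha^c)\ge\gamma.$$

Set $\theta=\varepsilon_0=\gamma/6$. Choose a dyadic $\alpha^*$ with $\bar u(\alpha^*)\le m+(1-\delta)\theta$. Take any $L$ with $\delta^{L+1}/(1-\delta)\le\theta$, and set $\eta=(1-\delta)\theta/(L+1)$.

Let $h$ be a history that is reachable under $(s,\tau)$ and begins a round, with key $c$. Call the round *good* iff the forecast error is at most $\eta$ at $h$ and at every extension of $h$ by at most $L$ periods that is reachable under $(s,\tau)$.

In a good round, the believed and true laws of the next $L+1$ periods are within $(L+1)\eta$ in total variation, by coupling them one period at a time. So the believed continuation payoff of $s$ at $h$ is at most

$$u(s(h),\alpha^c)+\frac{\delta m}{1-\delta}+3\theta.$$

One $\theta$ accounts for the slack in $\alpha^*$, one for the periods after the first $L+1$, and one for the forecast errors.

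Player 1 could instead play a best response to $\alpha^c$, and thereafter a stage game best response to each forecast. Her believed payoff would be at least

$$\bar u(\alpha^c)-\eta+\frac{\delta m}{1-\delta}.$$

Since $f$ learns $(s,\tau)$, the history $h$ is reachable under $(s,f)$. Uniform $\varepsilon_0$ optimality therefore gives $\rho(s(h),\alpha^c)\le3\theta+\eta+\varepsilon_0<\gamma$. So the answer in a good round is correct.

It remains to show that the other rounds have density zero. Let $Y_k$ indicate that some realized forecast error in round $k$ exceeds $\eta$. Let $p$ be the least positive probability that $\tau$ uses. If round $k$ is not good, then the expectation of $Y_k$, conditional on the history at the start of the round, is at least $p^L$.

Since $f$ learns $(s,\tau)$, the averages of the $Y_k$ tend to zero almost surely. By the strong law for bounded martingale differences, so do the averages of their conditional expectations. Hence almost surely the rounds that are not good have density zero. ■

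**Proof of Lemma 4.** Let $g$ be a mixture from date 0 that gives positive weight to every element of $\Sigma_2(\mathcal D)$. By Lemma 2, its forecast error tends to zero almost surely under $(\sigma,\tau)$, for every $\sigma$ and every $\tau\in\Sigma_2(\mathcal D)$.

Suppose first that $\bar u$ is identically $m$. Then $m$ is the largest payoff in the game, and every regular action earns $m$ against every action of player 2. So $s$ is optimal against $g$, and there is nothing more to prove. Otherwise, since $\bar u$ is convex, there is an action $b^*$ with $\bar u(b^*)>m$.

*Forecasts when player 1 has followed $s$.* For a regular action $a$, let $U_a=\{\alpha:\rho(a,\alpha)=0\}$. This set is compact and convex. It contains a point with full support, so such points are dense in it. By compactness, the distance from $\alpha$ to $U_a$ tends to zero as $\rho(a,\alpha)$ does.

Call a history *conforming* iff player 1 has followed $s$ throughout it. At a conforming $h$, choose $f(h)\in U_{s(h)}$ with full support and with

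$$d(f(h),g(h))\le d(g(h),U_{s(h)})+\frac1{|h|+1}.$$

Let $\tau\in\Sigma_2(\mathcal D)$. Since $s$ tracks $\tau$ and the forecast error of $g$ vanishes, it follows that $f$ learns $(s,\tau)$.

Let $V(h)$ be the continuation payoff of $s$ against $f$ at a conforming $h$. I claim that $V(h)>m/(1-\delta)$. At every conforming history $h'$, the expected current payoff is $\bar u(f(h'))\ge m$. Consider the strategy that plays player 2's actions in $h$ and then plays $b^*$ forever. It belongs to every class, so $f$ learns it when player 1 uses $s$. Hence $\bar u(f(h'))>m$ at some conforming extension $h'$ of $h$. This extension has positive probability under $(s,f)$, which proves the claim.

*Forecasts after a deviation.* Suppose that player 1 first departs from $s$ at $h$, and that player 2 plays $b$ in that period. For the next $N$ periods, let the forecast be a fixed $\alpha$ with full support. After that, let $f$ agree with $g$. The best continuation payoff is then at most $(\bar u(\alpha)+\delta^N)/(1-\delta)$. By the claim, one can choose $\alpha$ and $N$, depending on $h$ and $b$, so that this is less than $V(h\cdot(s(h),b))$.

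A first departure from $s$ now raises neither the current payoff nor the continuation payoff. So the bounded function that equals $V$ on conforming histories and $W$ elsewhere solves the Bellman equation, and therefore equals $W$. Thus $s$ is a uniform 0 best response to $f$.

Finally, consider any $\sigma$ and any $\tau\in\Sigma_2(\mathcal D)$. All forecasts have full support. On paths that depart from $s$, $f$ eventually agrees with $g$. On the set of paths that never depart from $s$, the measure induced by $(\sigma,\tau)$ is bounded above by the one induced by $(s,\tau)$, and $f$ learns $(s,\tau)$. Hence $f$ learns $(\sigma,\tau)$. ■
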